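# Two-Sided Measurement Error without Monotone Slopes: Periodic Counterexamples and a Sharp Condition for Smooth, Bounded Quantile Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callaway, Li, Murtazashvili and Tsyawo identify the joint distribution of a mismeasured outcome and a mismeasured treatment from two linear quantile regressions. Each equation must have a slope that is strictly monotone in the quantile index. This paper studies how far that requirement can be relaxed when the errors are classical, mutually independent and have exponential moments. We construct two models with periodic slopes that satisfy all the other identifying assumptions, generate the same data, and have rank-rank correlations arbitrarily close to one and to zero. We then prove that every failure of identification arises from this kind of construction, provided that the coefficients are twice continuously differentiable on $[0,1]$, the conditional densities are finite, and each equation has a non-constant slope on a continuous covariate. In that class, the joint distribution is identified for all error laws if and only if neither coefficient path joins smoothly to a copy of itself with a shifted intercept. We also give a sufficient condition that allows unbounded outcomes, and conditions under which a smooth, covariate-invariant copula can replace slope heterogeneity.

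## 1 Introduction

A single noisy measurement does not usually reveal how much of its dispersion is noise. Hausman, Liu, Luo and Palmer (2021) showed that a linear quantile regression can make this separation. Callaway, Li, Murtazashvili and Tsyawo (2021, henceforth CLMT) apply their result to both an outcome and a treatment. They recover rank-rank correlations and transition matrices of permanent income from one annual income for the parent and one for the child.

Both papers assume that the slope on some continuous covariate is strictly monotone across quantiles. In the mobility application, the return to age must rise (or fall) through the entire conditional income distribution, in both generations. A U-shaped profile is excluded, as is any profile with a flat stretch. It is natural to ask whether it would be enough for the slope to vary at all.

The answer is no, but the exceptions can be listed. Suppose that the slopes return smoothly to their starting values while the intercept rises. The coefficient path can then be continued periodically, like the turns of a coil. The turn on which a person lies shifts income by an amount unrelated to the covariates, so it can be counted either as permanent income or as measurement error. Proposition 1 uses this to produce observationally equivalent models with almost no mobility and almost perfect mobility.

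Our main results, Theorems 1 and 2, give the converse. They assume twice continuously differentiable coefficients on $[0,1]$, finite conditional densities, and a non-constant slope on a continuous covariate. Under these conditions, observationally equivalent equations are coils of one common path with different numbers of turns. This gives a necessary and sufficient condition for identification. It also shows that the sign of the conditional rank-rank correlation is identified even in the exceptional cases.

Two further results vary the setting. Theorem 3 allows unbounded outcomes and kinked coefficients. It shows that an aperiodic path is identified if some non-flat piece of it is not repeated elsewhere on the path. Theorem 4 assumes a smooth, covariate-invariant copula whose conditional distributions differ at the lowest and highest ranks. The periodic exceptions then disappear, and there is an exact condition under which an equation with constant slopes is identified for all error laws.

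### Related Work

The closest results are Theorem 1 of Hausman et al. (2021) and Proposition 1 and Theorem 1 of CLMT. Su (2026) extends the first of these to endogenous regressors and keeps strict monotonicity. We know of no earlier characterization of identification in this model with a non-monotone slope.

Gassiat, Le Corff and Lehéricy (2022) identify a light-tailed bivariate signal observed with independent errors of unknown distribution. They impose a condition on the complex zeros of the signal's transform, for both the true signal and its rivals. Condition (5) below and its use to exclude poles are theirs. In the smooth class of Theorem 4, we show that rivals need not satisfy the condition and that it cannot be removed when slopes are constant.

Several other ingredients are borrowed. Recovering a random coefficient distribution from limited covariate variation goes back to Beran and Millar (1994); see also Gaillac and Gautier (2022). Lemma 1(b) is the cross relation of blind channel identification (Xu, Liu, Tong and Kailath 1995). Kneip, Simar and Van Keilegom (2015) use a density jump at a boundary to separate signal from normal noise. Splitting a uniform variable into integer and fractional parts is classical (Lewis 1967). The common-period step in Theorem 1 is a weighted form of the fact that commuting words are powers of one word (Lyndon and Schützenberger 1962; Fine and Wilf 1965). Moving complex zeros to create ambiguity is familiar from phase retrieval (Walther 1963).

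### Organization of the paper

Section 2 sets out the model and the parameters. Section 3 gives the counterexamples and the identification results. Section 4 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2 Parameters of Interest

### Notation

The researcher observes $(Y,T,X)$, where $X=(1,X_1,\dots,X_{K-1})'$ has support $\mathcal X$. The unit vectors $e_0$ and $e_1$ correspond to the intercept and to $X_1$. A prime denotes transposition, a dot differentiation, and $*$ convolution. The point mass at $y$ is $\delta_y$.

The target is the conditional joint distribution $F_{Y^*T^*\mid X}$ of the latent outcome and treatment. It determines transition matrices and the rank-rank correlation
$$\rho_S=12\operatorname{Cov}\big(F_{Y^*}(Y^*),F_{T^*}(T^*)\big).$$
We write $\rho_S(x)$ for the same parameter conditional on $X=x$. The following two assumptions hold throughout.

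**Assumption 1 (Measurement Error).** $Y=Y^*+U_Y$ and $T=T^*+U_T$, where $U_Y$, $U_T$ and $(Y^*,T^*,X)$ are mutually independent. Each error law is *admissible*: it has mean zero, a continuously differentiable density, and a finite moment generating function near zero.

**Assumption 2 (Quantile Regression).**

(i) $Y^*=X'\beta_Y(V_Y)$ and $T^*=X'\beta_T(V_T)$. Given $X$, each of $V_Y$ and $V_T$ is uniform on $[0,1]$. For every $x\in\mathcal X$, the functions $x'\beta_Y$ and $x'\beta_T$ are nondecreasing.

(ii) $\mathcal X$ spans $\mathbb R^K$ and contains a segment $\{x_0+te_1:|t|\le\varepsilon\}$ with $\varepsilon>0$.

These follow from Assumptions 1–3 of CLMT when the regressions have an intercept. The covariate labeled $X_1$ may differ between the two equations. We do not require nonvanishing characteristic functions. The conditional copula is unrestricted until Section 3.4.

An *equation* is a pair $(\beta,\nu)$ consisting of a coefficient path and an error law. Its *slope* is the coefficient $\beta_1$ on $X_1$. Two equations are *equivalent* if they give the same law of $(Y,X)$. Two two-sided models are equivalent if they give the same law of $(Y,T,X)$.

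## 3 Identification

Most of our results concern the following class.

**Assumption 3 (Regular Paths).** Each path $\beta$ is twice continuously differentiable on $[0,1]$, and $x'\dot\beta(\tau)>0$ for all $\tau\in[0,1]$ and $x\in\mathcal X$.

The smoothness is that of Assumption 3(i) of CLMT. The strict inequality says that the conditional density is finite on its closed support. CLMT assume a finite density for inference, in their Assumption 10(d), but not for identification. Section 3.3 drops this requirement. We call paths, equations and models *regular* if they satisfy Assumption 3.

### 3.1 Periodic Slopes

Call a regular path $\gamma$ **closed** if, for some $\ell>0$ and $r>0$,
$$\gamma(1)=\gamma(0)+\ell e_0,\qquad \dot\gamma(0)=r\,\dot\gamma(1),\qquad \ddot\gamma(0)=r^2\,\ddot\gamma(1).\tag{1}$$

Fix a closed path and an integer $m\ge1$. Let $J_m$ take the values $j=0,\dots,m-1$ with probabilities $\pi_j$ proportional to $r^j$. Put
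$$s_j=\sum_{i<j}\pi_i,\qquad W_m=\ell\,(J_m-\mathbb EJ_m),\qquad \kappa_m=\sum_j\pi_j^2,$$
and let $w_m$ be the law of $W_m$. The **coil with $m$ turns** is the path
$$\gamma^{[m]}(s_j+\pi_ju)=\gamma(u)+\ell\,(j-\mathbb EJ_m)\,e_0,\qquad u\in[0,1].$$

Condition (1) says exactly that successive turns join with two continuous derivatives. Thus $\gamma^{[m]}$ is regular. It is also closed, with constants $m\ell$ and $r^m$. If $V$ is uniform and independent of $J_m$, then $s_{J_m}+\pi_{J_m}V$ is uniform and
$$X'\gamma^{[m]}(s_{J_m}+\pi_{J_m}V)=X'\gamma(V)+W_m.\tag{2}$$
Adding the independent noise $W_m$ therefore turns one regular quantile regression into another.

**Example 1.** Let $X=(1,X_1)'$ with $X_1$ uniform on $[-1,1]$. For $r\in(0,1)$, define
$$a(u)=\frac{\log\big(1-(1-r)u\big)}{\log r},\qquad \gamma(u)=\Big(a(u),\ \frac{\sin 2\pi a(u)}{4\pi}\Big)'.$$
Let $(V_Y,V_T)$ have copula $C$ and be independent of $X$. Take copies $W^Y_m,W^T_m$ of $W_m$ and standard normals $N_Y,N_T$, independent of each other and of $(V_Y,V_T,X)$. The data are
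$$Y=X'\gamma(V_Y)+W_m^Y+N_Y,\qquad T=X'\gamma(V_T)+W_m^T+N_T.$$
Model I counts $W^Y_m$ and $W^T_m$ as measurement error. Model II counts them as part of $Y^*$ and $T^*$, so its paths are $\gamma^{[m]}$.

**Proposition 1.** *Models I and II are regular and equivalent. Their slopes are non-constant, and their errors are normal or finite normal mixtures with nonvanishing characteristic functions. Their rank-rank correlations satisfy*
$$\rho_S^{II}=\kappa_m^2\,\rho_S^{I}.$$
*For every $\eta>0$, one can choose $m$, $r$ and $C$ so that $\rho_S^I>1-\eta$ and $0\le\rho_S^{II}<\eta$, while both models have covariate-invariant copulas with smooth positive densities on $[0,1]^2$.*

The two copulas belong to the one-parameter family of their mixtures. Hence the parametric error and copula assumptions of CLMT (their Assumptions 5 and 6) do not by themselves remove the ambiguity.

With $m=2$, only two-component normal mixtures are needed, and the ratio of the two correlations approaches four as $r\to1$. With $m=4$ and $r\to1$, every entry of the quartile transition matrix in Model II tends to $1/4$. The matrix in Model I can at the same time be arbitrarily close to the identity.

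### 3.2 The Identified Set

Within the regular class, coils account for every failure of identification with a non-constant slope.

**Theorem 1.** *Let $(\beta,\nu)$ be a regular equation with a non-constant slope. A different regular equation $(\tilde\beta,\tilde\nu)$ is equivalent to it if and only if there are a closed path $\gamma$ and coprime positive integers $m\ne\tilde m$ such that*
$$\beta=\gamma^{[m]},\qquad \tilde\beta=\gamma^{[\tilde m]},\qquad \nu*w_m=\tilde\nu*w_{\tilde m}.\tag{3}$$

The proof conditions on a typical value of the random slope. Only finitely many quantiles share that value, so the two error laws agree after convolution with finitely supported laws. Such convolutions carry the jumps of the latent density along with them. Matching the jumps forces the two latent densities to have a common geometrically weighted periodic extension.

**Corollary 1.** *Let $\beta$ be regular with a non-constant slope, and consider identification among regular equations.*

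*(i) The equation $(\beta,\nu)$ is identified for every admissible $\nu$ if and only if $\beta$ is not closed.*

*(ii) If $\nu$ is normal, the equation is identified if and only if $\beta$ is not a coil with two or more turns. The rival error laws need not be normal.*

Given a non-constant slope on $X_1$, it is therefore enough that the coefficient on some covariate differs between $\tau=0$ and $\tau=1$. It is also enough that such a coefficient has derivatives of opposite signs at the two ends. The path may otherwise have any regular shape.

We next return to the two-sided model. To include equations that are identified, set $\gamma^{[1]}=\gamma$, $W_1=0$ and $\kappa_1=1$ for every regular path, closed or not.

**Theorem 2.** *Consider two regular two-sided models, the first with a non-constant slope in each equation. They are equivalent if and only if the following hold.*

*(i) The outcome equations satisfy (3) for a regular path $\gamma_Y$ and a coprime pair $(m,\tilde m)$. The treatment equations satisfy (3) for a regular path $\gamma_T$ and a coprime pair $(k,\tilde k)$. Each of these paths is closed unless its pair is $(1,1)$.*

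*(ii) There are variables $(Y^\circ,T^\circ)$ following quantile regressions with paths $\gamma_Y,\gamma_T$ such that, given $X$,*
$$(Y^*,T^*)\overset d=(Y^\circ+W^Y_m,\ T^\circ+W^T_k),\qquad (\tilde Y^*,\tilde T^*)\overset d=(Y^\circ+W^Y_{\tilde m},\ T^\circ+W^T_{\tilde k}).$$
*The added terms are independent of each other and of $(Y^\circ,T^\circ,X)$.*

**Corollary 2.** *Consider identification among regular models, and suppose that both true slopes are non-constant. Then $F_{Y^*T^*\mid X}$ is identified for every admissible pair of error laws if and only if neither $\beta_Y$ nor $\beta_T$ is closed. Whether or not they are closed, any equivalent regular model satisfies*
$$\tilde\rho_S(x)=\frac{\kappa^Y_{\tilde m}\,\kappa^T_{\tilde k}}{\kappa^Y_m\,\kappa^T_k}\ \rho_S(x)\tag{4}$$
*for almost every $x$. In particular, the sign of $\rho_S(x)$ is identified.*

**Remark 1.** The derivative conditions in (1) appear because rival paths must also be twice continuously differentiable. If rivals may have kinks, the first equality in (1) already allows a coil to be built. The next result permits such rivals.

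### 3.3 Unbounded Outcomes

Theorem 1 uses the jumps of the latent density at the ends of its support. Monotonicity can also be dropped without using these jumps.

**Assumption 3′ (General Paths).** Each path $\beta$ is locally Lipschitz on $(0,1)$. For uniform $V$, the variable $\beta_1(V)$ has a finite moment generating function near zero.

This class contains the paths in Assumption 3(i) of CLMT. It also contains the splines with exponential tails that they use in estimation.

Write $a=x_0'\beta$ and $b=\beta_1$. Let $I$ be the range of $a$, with length $|I|\le\infty$, and let $\Gamma=\{(a(u),b(u)):0<u<1\}$. Both $a+\varepsilon b$ and $a-\varepsilon b$ are nondecreasing. Hence $b=G(a)$ for a Lipschitz function $G$ on the closure $\bar I$.

**Theorem 3.** *Let $\beta$ satisfy Assumption 3′ and the following conditions.*

*(i) There is a set $\mathcal T\subset(0,1)$ of positive measure on which $\dot b\ne0$ and such that, for each $t\neq0$, we have $(a(\tau)+t,b(\tau))\notin\Gamma$ for almost every $\tau\in\mathcal T$.*

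*(ii) There is no real $t$ with $0<t\le|I|$ such that $G(y+t)=G(y)$ whenever $y$ and $y+t$ lie in $\bar I$.*

*Then $(\beta,\nu)$ is identified among equations satisfying Assumption 3′, for every admissible $\nu$. If $I$ is unbounded, (ii) follows from (i). If both equations meet these conditions, $F_{Y^*T^*\mid X}$ is identified in this class.*

Condition (i) asks for one non-flat piece of the curve that is not repeated at another income level. A strictly monotone slope satisfies both conditions. When $I$ is unbounded, so does each of the following:

- a function $G$ that strictly falls and then strictly rises, or the reverse;
- a real-analytic $G$ that is not periodic;
- a piecewise linear $G$ with a non-flat piece that is parallel to no other piece.

In the first two cases, $G(y+t)=G(y)$ has at most countably many solutions for each $t\neq0$. In the third, the same is true within the distinguished piece.

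Example 1 shows that (ii) cannot be dropped. The next example shows that (i) cannot be dropped either.

**Example 2.** Let $g\ne0$ be smooth and supported in $[0,1/4]$, with $|\dot g|\le1/2$. The function $G(y)=g(y)+g(y-1)$ has two identical bumps and is not periodic. It satisfies $G(y+1)=G(y)$ outside $S=[-1,-3/4]\cup[1,5/4]$.

Let $Z$ have a smooth density that vanishes exactly on $S$, and let $H_p$ be an independent Bernoulli variable with mean $p\in(0,1)$. Then $A_p=Z+H_p$ satisfies $G(A_p)=G(Z)$. Its density is smooth and positive on $\mathbb R$, because $S$ and $S+1$ are disjoint.

With $X$ as in Example 1 and independent of $(Z,H_p)$, set $Y^*=A_p-p+X_1G(A_p)$. Take the independent error $U_Y=N_Y+H_q-q$, where $q\in(0,1)$ and $q\ne p$. Exchanging $p$ and $q$ changes the equation but leaves the law of $(Y,X)$ unchanged.

### 3.4 Identification through the Copula

In a two-sided model, each variable also carries information about the error in the other. We use the following nonparametric analogue of the copula assumption in CLMT, with smoothness required up to the boundary.

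**Assumption 4 (Copula).** The copula of $(V_Y,V_T)$ given $X=x$ does not depend on $x$. Its density $c$ is strictly positive and continuously differentiable on $[0,1]^2$.

Consider also the following condition at a point $x\in\mathcal X$:
$$\text{no }s\in\mathbb C\text{ satisfies }\int_0^1e^{s\,x'\beta_Y(u)}c(u,v)\,du=0\text{ for all }v.\tag{5}$$

**Theorem 4.** *Consider identification among regular models satisfying Assumption 4. Suppose that the true copula density has $c(0,\cdot)\neq c(1,\cdot)$.*

*(a) The outcome equation is identified if its slope is non-constant, or if (5) holds for some $x\in\mathcal X$.*

*(b) If all coefficients of the outcome equation other than the intercept are constant and (5) fails, then that equation is not identified for some admissible error law.*

*The same statements hold for the treatment, with the arguments of $c$ exchanged. If both equations are identified, so is $F_{Y^*T^*\mid X}$.*

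Proposition 1 shows that the condition $c(0,\cdot)\ne c(1,\cdot)$ cannot be omitted.

**Example 3 (Frank Copula).** For $\theta\neq0$, put $g(u)=1-e^{-\theta u}$. For $v$ near zero, the Frank density is proportional to
$$e^{-\theta(u+v)}\sum_{j\ge0}(j+1)\big[g(u)g(v)/g(1)\big]^j.$$
If (5) failed, $e^{sx'\beta_Y(u)-\theta u}$ would be orthogonal to every power of the injective function $g$. The Weierstrass theorem rules this out. The density is symmetric, and $c(0,v)=c(1,1-v)$ is strictly monotone in $v$. Thus, in the class of Theorem 4, a model with a Frank copula is identified with no condition on its slopes.

**Example 4 (Farlie–Gumbel–Morgenstern Copula).** Let $c(u,v)=1+\theta(1-2u)(1-2v)$ with $0<|\theta|<1$. Let the outcome have constant coefficients on the covariates. Let its random intercept have density $f(y)=1-\frac89\cos2\pi y$ on $[0,1]$ and distribution function $F$. Then
$$\int_0^1e^{6\pi iy}f\,dy=0,\qquad \int_0^1e^{6\pi iy}Ff\,dy=\frac1{2\pi i}\Big[\frac13-\frac49\Big(\frac12+\frac14\Big)\Big]=0.$$
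So (5) fails and Theorem 4(b) applies. The rival copula need not belong to the same parametric family, and the error laws constructed for this example have characteristic functions with zeros.

## 4 Conclusion

A non-constant slope is not enough to identify mobility under two-sided measurement error. The same data can be consistent with rank-rank correlations near zero and near one. For regular paths with non-constant slopes on a continuous covariate, strict monotonicity can be replaced by the requirement that neither path is closed. No weaker restriction on such paths gives identification for all admissible error laws.

Three questions remain open. Theorem 3 is only a sufficient condition. We have not characterized identification when only the coefficients on discrete covariates vary. We have also not studied rates of estimation.

## Appendix A: Proofs of Results in Section 3

Tildes mark objects belonging to the rival model. Integrable functions are identified with measures, and $\mathcal L\lambda(s)=\int e^{sy}\lambda(dy)$. Given two equivalent equations, call a pair of finite complex measures $(\lambda,\tilde\lambda)$ **matched** if
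$$\lambda*\nu=\tilde\lambda*\tilde\nu.$$
The laws of $x'\beta(V)$ and $x'\tilde\beta(V)$ are matched for almost every $x$. By continuity of characteristic functions in $x$, they are matched for every $x\in\mathcal X$. Every cancellation of a convolution factor below uses Lemma 1(a).

### Proof of Proposition 1

We have $a(0)=0$, $a(1)=1$, $\dot a>0$, $\dot a(0)=r\dot a(1)$ and $\ddot a(0)=r^2\ddot a(1)$. Since the sine is periodic, the chain rule gives (1) with $\ell=1$. Also $x'\dot\gamma=\dot a\,(1+\frac12x_1\cos2\pi a)>0$. Regularity and equivalence follow from (2). The modulus of the characteristic function of $W_m$ is proportional to $|1-r^me^{ims}|/|1-re^{is}|$, which is positive.

In Model I, both latent variables lie in $[0,1]$ for every $x$. Let $R_Y$ and $R_T$ be their unconditional ranks. The unconditional rank of the outcome in Model II is then $s_J+\pi_JR_Y$, where $J$ is its turn index, and similarly for the treatment. The two turn indices are independent of each other and of $(R_Y,R_T)$. Hence the covariance of the ranks is multiplied by $(\mathbb E\pi_J)^2=\kappa_m^2$.

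To choose $C$, divide $(0,1)$ into $n\ge2$ equal intervals. Take smooth nonzero functions $\chi_j\ge0$, compactly supported inside the respective intervals. Choose them so that their sum $\chi$ satisfies $\chi\le1-1/n$ and $\int\chi>(1-1/n)^2$. Put
$$c(u,v)=1-\frac{\chi(u)\chi(v)}{\int\chi}+\sum_{j=1}^n\frac{\chi_j(u)\chi_j(v)}{\int\chi_j}.$$
This is a smooth positive copula density that equals one near the boundary of the square. The copula density of Model II equals $c(u,v)$ at $(s_i+\pi_iu,s_j+\pi_jv)$, so it is also smooth and positive.

Under $c$, we have $|V_Y-V_T|\le1/n$ with probability at least $(1-1/n)^2$. The two equations in Model I have the same path, so $\rho_S^I\to1$ as $n\to\infty$. Finally, $\kappa_m\to1/m$ as $r\to1$. Choose $m$ large, then $r$ close to one, then $n$ large. ∎

### Proof of Theorem 1

Sufficiency follows from (2). For necessity, suppose that the equations are different and equivalent.

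The density $f_x$ of $x'\beta(V)$ is positive and continuously differentiable on an interval $[l_x,l_x+L_x]$ and zero outside it. Let $\alpha_x$ and $\alpha_xR_x$ be its limits from inside at the left and right ends. Use its right-continuous version, and define
$$\varphi_x(y)=f_x(l_x+y)/\alpha_x,\qquad D_x=\delta_0-R_x\delta_{L_x},\qquad E_x=\alpha_x\delta_{l_x}*D_x.$$
The signed measure $E_x$ records the jumps of $f_x$. We omit the subscript when $x=x_0$.

**Step 1: The jumps are matched.** Since the slope is non-constant, Lemma 2 gives a matched pair $(\sigma,\tilde\sigma)$ of finitely supported probability measures. By Lemma 1(b),
$$f_x*\tilde\sigma=\tilde f_x*\sigma.$$
Both sides are finite sums of translates of right-continuous functions, so they agree everywhere. Equating their jumps gives $E_x*\tilde\sigma=\tilde E_x*\sigma$. Convolve with $\tilde\nu$, use $\tilde\sigma*\tilde\nu=\sigma*\nu$, and cancel $\sigma$. This shows that $(E_x,\tilde E_x)$ is matched for every $x\in\mathcal X$.

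**Step 2: A common extension.** Lemma 1(b) now gives $f_x*\tilde E_x=\tilde f_x*E_x$, that is, $\varphi_x*\tilde D_x=\tilde\varphi_x*D_x$. Convolution is associative on locally finite signed measures with support bounded below. In that algebra, $D_x$ has inverse $\sum_{j\ge0}R_x^j\delta_{jL_x}$. Therefore
$$\Phi_x(y):=\sum_{j\ge0}R_x^j\,\varphi_x(y-jL_x)=\sum_{j\ge0}\tilde R_x^j\,\tilde\varphi_x(y-j\tilde L_x).\tag{A1}$$
The function $\Phi_x$ is positive on $[0,\infty)$. It equals $\varphi_x$ on $[0,L_x)$ and $\tilde\varphi_x$ on $[0,\tilde L_x)$. For $y\ge0$,
$$\Phi_x(y+L_x)=R_x\Phi_x(y),\qquad \Phi_x(y+\tilde L_x)=\tilde R_x\Phi_x(y).\tag{A2}$$
If $L=\tilde L$, then $\varphi=\tilde\varphi$ and $\tilde f$ is a translate of $f$. Lemma 1(c) would make the equations equal. Thus $L\ne\tilde L$.

**Step 3: The lengths are commensurable.** Define $G$ by $\beta_1=G(x_0'\beta)$, and define $\tilde G$ similarly. In the notation of Lemma 2, $(Gf)*\nu$ is the measure $S\mapsto\mathbb E[B\,\mathbf 1\{A+U\in S\}]$. That lemma therefore shows that $(Gf,\tilde G\tilde f)$ is matched.

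Repeating Step 2 with this pair gives $G_\infty\Phi=\tilde G_\infty\Phi$ on $[0,\infty)$. Here $G_\infty$ is the $L$-periodic extension to $\mathbb R$ of $G(l+\cdot)$ on $[0,L)$, and $\tilde G_\infty$ is defined likewise. Since $\Phi>0$, the function $G_\infty$ has period $\tilde L$ on $[0,\infty)$, and hence on $\mathbb R$.

If $L/\tilde L$ were irrational, $G_\infty$ would have a dense group of periods. Being right-continuous, it would then be constant, which is excluded. So $L=m\ell$ and $\tilde L=\tilde m\ell$ for some $\ell>0$ and coprime $m\ne\tilde m$.

**Step 4: The constants do not depend on $x$.** By Step 1 and Lemma 1(b), $E_x*\tilde E=\tilde E_x*E$. Normalizing the position and mass of the leftmost atom gives $D_x*\tilde D=\tilde D_x*D$. The negative parts of these measures are
$$R_x\delta_{L_x}+\tilde R\,\delta_{\tilde L}=\tilde R_x\delta_{\tilde L_x}+R\,\delta_L.$$
Since $L\ne\tilde L$, it follows that $(L_x,R_x,\tilde L_x,\tilde R_x)=(L,R,\tilde L,\tilde R)$.

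**Step 5: The common turn.** Applying (A2) to a shift by $m\tilde m\ell$ gives $R^{\tilde m}=\tilde R^m$. Hence $R=r^m$ and $\tilde R=r^{\tilde m}$ for some $r>0$. The function $r^{-y/\ell}\Phi_x(y)$ has periods $m\ell$ and $\tilde m\ell$ on $[0,\infty)$. By coprimality it has period $\ell$, so
$$\Phi_x(y+\ell)=r\,\Phi_x(y),\qquad y\ge0.$$

Let $q_x$ be the quantile function of the density proportional to $\Phi_x$ on $[0,\ell]$. With $\pi_j$ and $s_j$ as in Section 3.1, we obtain
$$x'\beta(s_j+\pi_ju)=x'\beta(0)+q_x(u)+j\ell,\qquad j<m.$$
The same formula holds for $\tilde\beta$, with $\tilde m$ turns and the same $q_x$.

Put $\gamma_0(u)=\beta(\pi_0u)-\beta(0)$, so that $x'\gamma_0=q_x$. Because $\mathcal X$ spans $\mathbb R^K$,
$$\beta(s_j+\pi_ju)=\beta(0)+\gamma_0(u)+j\ell e_0,$$
and likewise for $\tilde\beta$. At least one of $m,\tilde m$ exceeds one. Twice continuous differentiability of that path at its first junction gives (1) for $\gamma_0$.

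Set $\gamma=\gamma_0+\beta(0)+\ell\,(\mathbb EJ_m)e_0$. Then $\beta=\gamma^{[m]}$, and $\tilde\beta-\gamma^{[\tilde m]}$ is constant. Equality of $\mathbb E[Y\mid X]$ in the two equations gives
$$\textstyle\int\tilde\beta=\int\beta=\int\gamma=\int\gamma^{[\tilde m]},$$
so the constant is zero. Finally, use (2) and cancel the law of $x_0'\gamma(V)$ to obtain $\nu*w_m=\tilde\nu*w_{\tilde m}$. ∎

### Proof of Corollary 1

(i) Every coil of a closed path is closed, so Theorem 1 gives identification when $\beta$ is not closed. If $\beta$ is closed and $\nu_0$ is standard normal, then $(\beta,\nu_0*w_2)$ and $(\beta^{[2]},\nu_0)$ are different and equivalent.

(ii) If $\beta=\gamma^{[m]}$ with $m\ge2$, then $(\gamma,\nu*w_m)$ is a different equivalent equation. Conversely, any such rival satisfies (3), so near zero
$$\mathcal L\tilde\nu=\mathcal L\nu\cdot\mathcal Lw_m/\mathcal Lw_{\tilde m}.$$
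The right side is analytic near every real point. A moment generating function that is finite near zero is singular at each finite endpoint of its interval of convergence (Lukacs 1970, Theorem 7.1.1). Thus $\mathcal L\tilde\nu$ is entire.

Since $\mathcal L\nu$ has no zeros, every zero of $\mathcal Lw_{\tilde m}$ is a zero of $\mathcal Lw_m$. Now $\mathcal Lw_m(s)=0$ exactly when $re^{\ell s}$ is an $m$th root of unity other than one. Hence $\tilde m$ divides $m$. As they are coprime and distinct, $\tilde m=1$ and $m\ge2$. ∎

### Proof of Theorem 2

Sufficiency is immediate from (3). For necessity, part (i) is Theorem 1 applied to each equation.

For part (ii), fix $x$ outside a null set, and let $F_x$ and $\tilde F_x$ be the two latent joint laws. Equivalence gives
$$F_x*(\nu_Y\otimes\nu_T)=\tilde F_x*(\tilde\nu_Y\otimes\tilde\nu_T).$$
Convolve with $w^Y_{\tilde m}\otimes w^T_{\tilde k}$, use (3), and cancel $\nu_Y\otimes\nu_T$. This yields
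$$F_x*(w^Y_{\tilde m}\otimes w^T_{\tilde k})=\tilde F_x*(w^Y_m\otimes w^T_k).\tag{A3}$$

Write each conditional rank as $s_j+\pi_ju$, with a turn index $j$ and a position $u\in[0,1)$. For a closed path, the map $(u,j)\mapsto x'\gamma(u)+j\ell$ is injective on $[0,1)\times\mathbb Z$. For a pair $(1,1)$, the turn index is always zero and $u\mapsto x'\gamma(u)$ is injective. The centering constants on the two sides of (A3) agree. Thus the pair of positions has the same law in both models.

Given the positions, let $p(z_1,z_2)$ and $\tilde p(z_1,z_2)$ be the generating polynomials of the two turn indices in the two models. Let $p^Y_m$ and $p^T_k$ be those of $J^Y_m$ and $J^T_k$. By (A3), almost surely
$$p(z_1,z_2)\,p^Y_{\tilde m}(z_1)\,p^T_{\tilde k}(z_2)=\tilde p(z_1,z_2)\,p^Y_m(z_1)\,p^T_k(z_2).$$
By coprimality, $p^Y_m$ and $p^Y_{\tilde m}$ have no common root, and neither do $p^T_k$ and $p^T_{\tilde k}$. So $p^Y_m(z_1)p^T_k(z_2)$ divides $p$.

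The polynomial $p$ has degree at most $m-1$ in $z_1$ and $k-1$ in $z_2$, and $p(1,1)=1$. Hence $p=p^Y_mp^T_k$, and then $\tilde p=p^Y_{\tilde m}p^T_{\tilde k}$. In both models, the turn indices are therefore independent of each other, of the positions, and of $X$. Define $Y^\circ$ and $T^\circ$ by evaluating $X'\gamma_Y$ and $X'\gamma_T$ at the positions. ∎

### Proof of Corollary 2

If neither path is closed, both pairs in Theorem 2 are $(1,1)$, and the joint laws coincide. If $\beta_Y$ is closed, take $U_Y=N_Y+W_2$. Moving $W_2$ into $Y^*$ gives an equivalent regular model with a different latent law. The case of a closed $\beta_T$ is symmetric.

For (4), the covariance calculation in Proposition 1 shows that $\rho_S(x)$ is $\kappa^Y_m\kappa^T_k$ times the conditional rank correlation of $(Y^\circ,T^\circ)$. The corresponding identity holds for the rival. ∎

### Proof of Theorem 3

Use the notation of Lemma 2. Fix one good value of the slope, and call its matched pair $(\sigma,\tilde\sigma)$. Let $\Lambda$ be the countable additive group generated by the atoms of these two laws.

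For almost every $\tau\in\mathcal T$, the following three statements hold with $y=b(\tau)$:

- The value $y$ is good, by Lemma 2.
- The point $a(\tau)$ is an atom of $\mu_y$, because a draw from a purely atomic law is almost surely an atom.
- No other atom of $\mu_y$ lies in $a(\tau)+\Lambda$, by condition (i) and the countability of $\Lambda$.

Fix such a $\tau$. Lemma 1(b) gives $\mu_y*\tilde\sigma=\tilde\mu_y*\sigma$. Restricting both sides to the coset $a(\tau)+\Lambda$ gives
$$\mu_y(\{a(\tau)\})\,\delta_{a(\tau)}*\tilde\sigma=\big(\tilde\mu_y|_{a(\tau)+\Lambda}\big)*\sigma.$$
Thus $\tilde\sigma=\omega*\sigma$ for a nonnegative measure $\omega$, necessarily of mass one.

It follows that $\sigma*\nu=\sigma*\omega*\tilde\nu$. The characteristic functions of $\nu$ and $\omega*\tilde\nu$ therefore agree near zero, so these laws have the same moments. An admissible law is determined by its moments. Hence $\nu=\omega*\tilde\nu$. Canceling $\tilde\nu$ in the first assertion of Lemma 2 yields
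$$(\tilde A,\tilde B)\overset d=(A+Z,B),\tag{A4}$$
where $Z\sim\omega$ is independent of $(A,B)$.

Suppose that $\omega$ is not a point mass. Then its support contains two points $z$ and $z+t$ with $0<t\le|I|$. This is automatic when $I$ is unbounded. When $I$ is bounded, the support of $A+Z$ would otherwise be disconnected, whereas that of $\tilde A$ is an interval.

The support of $(A,B)$ is the graph of $G$ over $\bar I$, and similarly for the rival. By (A4), whenever $\xi$ and $\xi+t$ lie in $\bar I$,
$$G(\xi+t)=\tilde G(\xi+t+z)=G(\xi).$$
This contradicts (ii). So $\omega$ is a point mass, and Lemma 1(c) shows that the equations coincide.

If $I$ is unbounded above and $G$ has period $t$, then $(a(\tau)+t,b(\tau))\in\Gamma$ for every $\tau$, contrary to (i). If $I$ is unbounded below, use $-t$. Finally, once both error laws are identified, canceling their product identifies the joint law. ∎

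### Proof of Theorem 4

**Part (a).** Take an equivalent model and fix $x\in\mathcal X$, chosen to satisfy (5) if that condition is being used. Since the copulas do not depend on $x$, continuity gives equality of the observed conditional laws at this $x$. Define $f,l,L,\alpha,R,\varphi$ at $x$ as in the proof of Theorem 1, and let $F$ be the distribution function of $f$.

Let $\psi$ be the characteristic function of $U_T$. For real $t$, put
$$\zeta_t(u)=\int_0^1e^{it\,x'\beta_T(v)}c(u,v)\,dv,\qquad h_t(y)=f(y)\,\zeta_t(F(y)).$$
Equivalence says that $(\psi(t)h_t,\tilde\psi(t)\tilde h_t)$ is matched. By Lemma 1(b),
$$\psi(t)\,h_t*\tilde f=\tilde\psi(t)\,\tilde h_t*f.\tag{A5}$$

The distributional derivative of each convolution factor consists of atoms at the two endpoints and an integrable function. Differentiate (A5) twice and compare the atomic parts. After removing a common translation and constant, we obtain
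$$\psi(t)\big[\zeta_t(0)\delta_0-R\zeta_t(1)\delta_L\big]*\big[\delta_0-\tilde R\delta_{\tilde L}\big]=\tilde\psi(t)\big[\tilde\zeta_t(0)\delta_0-\tilde R\tilde\zeta_t(1)\delta_{\tilde L}\big]*\big[\delta_0-R\delta_L\big].$$
If $L\ne\tilde L$, the atoms at $0$ and $L$ give
$$\psi(t)\zeta_t(0)=\tilde\psi(t)\tilde\zeta_t(0)=\psi(t)\zeta_t(1).$$
The zeros of $\psi$ are isolated and $x'\beta_T$ is injective. Fourier uniqueness then gives $c(0,\cdot)=c(1,\cdot)$, which is excluded. Hence $L=\tilde L$. If the slope is non-constant, this rules out $m\neq\tilde m$ in Theorem 1, and the outcome equations coincide.

Suppose instead that (5) holds. By (A5), a pole $s$ of $\mathcal L\tilde f/\mathcal Lf$ would satisfy $\mathcal Lh_t(s)=0$ whenever $\psi(t)\neq0$, and hence for all $t$. By Fourier uniqueness this contradicts (5). So $\mathcal L\tilde\varphi/\mathcal L\varphi$ is entire.

Integration by parts gives
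$$s\,\mathcal L\varphi(s)=Re^{sL}-1-\int_0^Le^{sy}\dot\varphi(y)\,dy.$$
Put $M(s)=\max(1,|e^{sL}|)$. The last integral is $o(M(s))$ as $|s|\to\infty$. To see this, approximate $\dot\varphi$ in $L^1$ by a smooth function and integrate by parts once more.

Consider the squares centered at zero with half-side $(2j+1)\pi/L$. On their horizontal sides $e^{sL}$ is negative, and on their vertical sides its modulus tends to zero or infinity. Hence $|Re^{sL}-1|\ge\frac12\min(R,1)M(s)$ on their boundaries for large $j$. Since $\tilde L=L$, we also have $s\mathcal L\tilde\varphi(s)=O(M(s))$.

The entire function $\mathcal L\tilde\varphi/\mathcal L\varphi$ is thus uniformly bounded on these boundaries. By the maximum principle and Liouville's theorem it is constant. So $\tilde f$ is a translate of $f$, and Lemma 1(c) applies.

**Part (b).** Let $h(y,v)$ be the joint density of the outcome's random intercept and $V_T$. It is positive and continuously differentiable on a rectangle $[l,l+L]\times[0,1]$. By hypothesis, some $s$ satisfies $\int e^{sy}h(y,v)\,dy=0$ for all $v$. Positivity implies that $s$ is not real. Define the real differential operators
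$$\mathcal D=|s|^{-2}(\partial_y+s)(\partial_y+\bar s),\qquad \mathcal D_\eta=\mathcal D+\eta\,\partial_y^2.$$

For each $v$, let $H(\cdot,v)$ solve $\mathcal DH=h$ with $H=\partial_yH=0$ at $y=l$. Multiplying by $e^{sy}$ and integrating shows that $\partial_yH+\bar sH=0$ at $y=l+L$. Since $H$ is real and $s$ is not, both $H$ and $\partial_yH$ vanish there. After extending $H$ by zero, $\mathcal DH=h$ therefore holds on $\mathbb R$ in the sense of distributions.

By variation of constants, $H$ and $\partial_yH$ are continuously differentiable on the rectangle. The differential equation shows that $\partial_y^2H$ is too. For small $\eta>0$, the function $\tilde h=\mathcal D_\eta H$ is thus positive and continuously differentiable there, and $\int\tilde h(y,v)\,dy=1$ for every $v$. It defines a regular intercept path and a copula satisfying Assumption 4.

Let $g$ be a logistic density with scale $\varsigma$, so that $|\dot g|\le g/\varsigma$ and $|\ddot g|\le g/\varsigma^2$. For large $\varsigma$, both $\nu=\mathcal D_\eta g$ and $\tilde\nu=\mathcal Dg$ are smooth probability densities with exponential tails. They have the same mean, which we make zero by translating $g$. Their variances differ by $2\eta$. For each $v$,
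$$h(\cdot,v)*\nu=\mathcal D\mathcal D_\eta\big(H(\cdot,v)*g\big)=\tilde h(\cdot,v)*\tilde\nu.$$
Keep the other outcome coefficients and the treatment equation unchanged. The two resulting models are equivalent and have different outcome equations.

The statements for the treatment follow by symmetry. The statement for the joint law follows by canceling the product of the error laws. ∎

## Appendix B: Supporting Lemmas

**Lemma 1.**

*(a) A probability law with a finite moment generating function near zero can be canceled from a convolution identity between finite complex measures. The same holds in $\mathbb R^2$ for a product of two such laws.*

*(b) Any two matched pairs satisfy $\lambda_1*\tilde\lambda_2=\tilde\lambda_1*\lambda_2$.*

*(c) Two equivalent equations with continuous paths coincide if $\tilde\nu$ is a translate of $\nu$. Two equivalent regular equations coincide if $\tilde f_x$ is a translate of $f_x$ for some $x\in\mathcal X$.*

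*Proof.* (a) The characteristic function of such a law is analytic near the real line, so it is nonzero on a dense set. The same nonvanishing holds for a product. Divide the Fourier transforms on that set and use continuity.

(b) We have $\lambda_1*\tilde\lambda_2*\nu=\tilde\lambda_1*\tilde\lambda_2*\tilde\nu=\tilde\lambda_1*\lambda_2*\nu$. Cancel $\nu$.

(c) If $\tilde f_x$ is a translate of $f_x$, canceling $f_x$ shows that $\tilde\nu$ is a translate of $\nu$. Both have mean zero, so they are equal. Canceling $\nu$ then shows that the latent conditional laws, and hence their quantile functions, agree at every point of $\mathcal X$. Since $\mathcal X$ spans $\mathbb R^K$, we get $\beta=\tilde\beta$. ∎

**Lemma 2.** *Take two equivalent equations satisfying Assumption 3′. Put $a=x_0'\beta$, $b=\beta_1$, $A=a(V)$ and $B=b(V)$, and let $U\sim\nu$ be independent of $V$. Then*
$$(A+U,B)\overset d=(\tilde A+\tilde U,\tilde B).$$
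*Let $\mu_y$ be the conditional law of $A$ given $B=y$, and define $\tilde\mu_y$ similarly. Call $y$* good *if $(\mu_y,\tilde\mu_y)$ is matched and these laws are carried by the sets $a(b^{-1}\{y\})$ and $\tilde a(\tilde b^{-1}\{y\})$, both countable. Then $b(\tau)$ is good for almost every $\tau$ with $\dot b(\tau)\ne0$. For regular equations, "countable" can be replaced by "finite".*

*Proof.* Fix a real $s\neq0$. The function $z\mapsto\mathbb E\exp\{is(A+U)+izB\}$ is analytic in a strip around the real line. By equivalence at $x_0+te_1$, it agrees with its counterpart at $z=st$ for $|t|\le\varepsilon$. The two functions therefore agree for all real $z$. Continuity covers $s=0$, which proves the first assertion.

Condition on the second coordinate. For almost every $y$ under the common law of $B$ and $\tilde B$, the pair $(\mu_y,\tilde\mu_y)$ is matched and carried by the stated sets. This therefore holds at $y=b(\tau)$ for almost every $\tau$.

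For a locally Lipschitz function $b$ and a measurable set $S$, the area formula (Evans and Gariepy 1992, Section 3.3) states that
$$\int_S|\dot b(\tau)|\,d\tau=\int_{\mathbb R}\#\big(S\cap b^{-1}\{y\}\big)\,dy.$$
Apply it to $b$ and $\tilde b$ on compact subintervals of $(0,1)$. Outside a Lebesgue-null Borel set $N$ of values $y$, both level sets are countable. For regular paths, taking $S=[0,1]$ shows that they are finite outside such a set. Finally, taking $S=b^{-1}(N)$ shows that $\dot b=0$ almost everywhere on $b^{-1}(N)$. ∎
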